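# Abstention Makes Optimal Pairwise Ranking Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the pairwise misranking loss over $n$ items is NP-hard, and from $m$ random comparisons the minimum cannot in general be approached faster than $\sqrt{n/m}$. We show that the option to abstain, at any fixed cost $c<1/2$, removes both obstacles. We assume only that the two items in a comparison are drawn independently from the same unknown distribution. The preferences may be noisy and cyclic. Our polynomial-time algorithm returns two rankings and abstains where they disagree. Its expected loss, including the cost of abstention, exceeds that of the best scoring function by $O(n/m)$. The bound has no minimizability gap, approximation factor or logarithm, and its rate is minimax optimal. When the distribution is given, the excess is at most zero. For $c<1/4$, it suffices to abstain on pairs with close scores, provided the threshold depends on the items. A common threshold cannot attain the rate at any positive cost.

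## 1. Introduction

Preference data are rarely consistent with a single order. When users compare products, or annotators compare the outputs of different models, their judgments contain noise and cycles. A ranking system must then either commit to some doubtful comparisons or leave them undecided.

Committing to every comparison raises two difficulties. Finding the ranking with the least misranking loss is the feedback arc set problem, which is NP-hard even in tournaments (Alon, 2006; Charbit et al., 2007). Moreover, very different rankings can have almost the same loss, which forces a slow learning rate.

Mao, Mohri and Zhong (2023) proposed *ranking with abstention* as a route to guarantees for this problem. Their ranker pays a cost $c$ to abstain on pairs whose inputs lie within distance $\gamma$. They proved $\mathcal H$-consistency bounds for the usual surrogate losses in this setting. They also showed that, without abstention, equicontinuous hypothesis sets admit no non-trivial bound. However, their bounds contain minimizability gaps, which need not vanish. Even an exact minimizer of the surrogate is therefore not guaranteed to match the best ranker.

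Can abstention let an efficient learner actually match the best ranker? We show that it can when the two compared items are independent and the abstention region is learned. For every fixed $c<1/2$, a polynomial-time algorithm reaches loss $\mathcal R^*+O(n/m)$, where $\mathcal R^*$ is the least misranking loss of any scoring function. At $c=1/2$, the cost of a random guess, both NP-hardness and the slow rate return.

| Work | Input | Abstains | Polynomial time | Loss |
|---|---|---|---|---|
| Kenyon-Mathieu and Schudy (2007) | all pairs | no | yes | $(1+\epsilon)\mathcal R^*$ |
| Hazan et al. (2012) | sample | no | yes | $\mathcal R^*+\tilde O(\sqrt{n/m})$ |
| Bousquet and Zhivotovskiy (2021) | sample | yes | no | $\mathcal R^*+O(\frac nm\log\frac mn)$ |
| Theorem 1 | all pairs | yes | yes | $\le\mathcal R^*$ |
| Theorem 2 | sample | yes | yes | $\mathcal R^*+O(n/m)$ |

Here $c$ and $\epsilon$ are fixed. The second and third rows hold for any distribution over pairs. For such distributions, the analogue of Theorem 1 is computationally hard (Proposition 7).

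**Technical novelty.** Abstaining on the disagreement of two rankings saves an amount proportional to their distance. Bousquet and Zhivotovskiy (2021) used this saving to pay for statistical error, with an exhaustive search over the hypothesis set. We make it pay for optimization error as well. This requires every error to scale with the distance between rankings, even when that distance is far smaller than $\mathcal R^*$.

Our main tool writes any permutation as a sum of single-item moves and dense rearrangements of disjoint intervals, up to a small fraction of its inversions. We use it twice. It turns a local search into a global guarantee, and it yields a convex program that estimates all loss differences from a sparse sample with no logarithmic overhead.

**Structure of the paper.** Section 2 treats a known distribution, and Section 3 treats learning from a sample. Section 4 gives negative results. Related work is discussed in Appendix A, and the proofs are in Appendices B–F.

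## 2. General Pairwise Ranking with Learned Abstention

### 2.1 Preliminaries

Let $\mathcal X=[n]$, with $n\ge2$. An example is a triple $(x,x',y)$, where $y=+1$ means that $x'$ is preferred and $y=-1$ that $x$ is. We call its distribution $\mathcal D$ *admissible* if $x$ and $x'$ are independent with a common law $\mu$. The conditional law of $y$ is arbitrary.

A predictor maps $(x,x')$ to $+1$, to $-1$, or to an abstention. It loses $1$ for a wrong answer and $c\in(0,1/2]$ for an abstention. Pairs with $x=x'$ always have loss zero, so nothing is gained by abstaining on them. We write $\mathcal R_c$ for the expected loss and set
$$\delta=\tfrac12-c .$$

A *ranking* is a bijection $\sigma:\mathcal X\to[n]$. It predicts the sign of $\sigma(x')-\sigma(x)$, and its expected misranking loss is $\mathcal R(\sigma)$. Every scoring function defines a ranking, with ties broken by index. Thus $\mathcal R^*=\min_\sigma\mathcal R(\sigma)$ is at most the best-in-class loss of every hypothesis set, including linear functions and neural networks.

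We consider three abstention rules.

* **Common threshold.** Rank by a score $h$, and abstain if $|h(x)-h(x')|\le\gamma$.
* **Item-dependent threshold.** Rank by $h$, and abstain if $|h(x)-h(x')|\le\gamma(x)+\gamma(x')$, where $\gamma(\cdot)\ge0$.
* **Two rankings.** Follow $\sigma$ and $\pi$ where they agree, and abstain elsewhere.

Each rule outputs a partial order, so its predictions are transitive. Let $d(\sigma,\pi)$ be the probability that $\sigma$ and $\pi$ disagree on $(x,x')$. On a disagreement exactly one of them is wrong, so
$$\mathcal R_c(\sigma,\pi)=\tfrac12\big(\mathcal R(\sigma)+\mathcal R(\pi)\big)-\delta\,d(\sigma,\pi).\tag{1}$$

### 2.2 Matching the optimal ranking

**Theorem 1 (Optimal loss in polynomial time).** *Let $c<1/2$. There is a randomized algorithm that takes as input $\zeta\in(0,1)$ and an admissible distribution with rational probabilities, and with probability at least $1-\zeta$ returns rankings $\sigma,\pi$ such that*
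$$\mathcal R_c(\sigma,\pi)\le\mathcal R^*.$$
*Its running time is $2^{\mathrm{poly}(1/\delta)}$ times a polynomial in the input length, $\log(1/\zeta)$, and the common denominator of $\mu$.*

For uniform $\mu$ the denominator is $n$. This case covers feedback arc set in weighted tournaments and Kemeny rank aggregation. For example, if an undecided pair costs $0.49$, one can efficiently find a partial order that costs no more than the optimal Kemeny ranking. This holds although the optimal value itself is NP-hard to compute.

The algorithm first finds a ranking $\sigma$ that no other ranking beats by more than a small multiple of their distance. It then repeats the search with a reward for moving away from $\sigma$. The proof is in Appendix C.

## 3. Learning to Rank with Abstention

### 3.1 Preliminaries

The learner now knows only $n$ and $c$, and receives $m$ independent examples from an admissible distribution. When $n\ll m\ll n^2$, most pairs are never observed. The empirical distribution is then far from admissible, so Theorem 1 cannot be applied to it. Expectations below are over the sample and the learner's randomness.

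### 3.2 Fast rates for the abstention loss

**Theorem 2 (Fast rate in polynomial time).** *There is a universal constant $K$ such that, for every $c<1/2$, a learner running in time $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(n,m)$ returns rankings $\sigma,\pi$ with*
$$\mathbb E\big[(\mathcal R_c(\sigma,\pi)-\mathcal R^*)_+\big]\le K\delta^{-25}\,\frac nm$$
*for every admissible distribution.*

For fixed $c$, excess loss $\epsilon$ thus requires $O(n/\epsilon)$ comparisons. Without abstention it requires $\Omega(n/\epsilon^2)$, even with unlimited computation (Theorem 5). We have not optimized the exponent of $\delta$.

The learner works in rounds of doubling sample size. Each round fits a bounded matrix of pairwise loss differences by convex minimization, then runs local search on that matrix. The last round includes a reward for distance. The proof is in Appendix D.

At smaller costs, it is enough to abstain on pairs whose scores are close.

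**Theorem 3 (Abstention on close pairs).** *For $c<1/4$, Theorems 1 and 2 hold with an item-dependent threshold predictor as the output, and with $\delta$ replaced by $1/4-c$.*

On a continuous input space, equicontinuity lets us reduce to finitely many items.

**Corollary 4 (Equicontinuous hypothesis sets).** *Let $c<1/2$, and let $x,x'$ be i.i.d. in a metric space partitioned into $n$ measurable cells of diameter at most $\gamma$. Suppose that every $h\in\mathcal H$ varies by at most $\omega$ between points within distance $\gamma$. Run the learner of Theorem 2 on the cell indices, and also abstain, at cost $c$, on pairs in the same cell. The expected loss is at most*
$$\inf_{h\in\mathcal H}\mathbb P\big[y(h(x')-h(x))\le2\omega\big]+K\delta^{-25}\,\frac nm .$$

Both statements are proved in Appendix E.

## 4. Importance of the Cost and of the Abstention Rule

### 4.1 Negative results for learning

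The rate in Theorem 2 is optimal, and it requires $c<1/2$.

**Theorem 5 (Minimax lower bounds).** *Let $m\ge n$. For every learner, with any type of predictor and unlimited computation, some admissible distribution gives*
$$\mathbb E[\mathcal R_c]-\mathcal R^*\ge\frac{c^2n}{128\,m}\quad\text{if }c<\tfrac12,\qquad \mathbb E[\mathcal R_c]-\mathcal R^*\ge\frac1{128}\sqrt{\frac nm}\quad\text{if }c=\tfrac12 .$$

The form of the abstention rule also matters.

**Theorem 6 (Negative results for threshold rules).** *Consider learners restricted to either*

*(a) common threshold predictors, with any $c\in(0,1/2]$, or*

*(b) item-dependent threshold predictors, with $c\in(5/12,1/2]$.*

*There are $n$ and $a>0$, depending only on $c$, such that for all large $m$, every such learner has $\mathbb E[\mathcal R_c]-\mathcal R^*\ge a/\sqrt m$ on some admissible distribution.*

Part (a) also applies to the rule $\|x-x'\|\le\gamma$ of Mao et al. (2023), however $\gamma$ is selected from the data. Indeed, on equidistant inputs that rule abstains on all distinct pairs or on none.

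### 4.2 Negative results for computation

**Proposition 7.** *(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee of Theorem 1 cannot be achieved in polynomial time at $c=1/2$, nor with a running time that is also polynomial in $1/\delta$.*

*(b) Achieving that guarantee in polynomial time for all distributions over pairs would give a $1/c$-approximation for minimum feedback arc set in general digraphs.*

Every constant-factor approximation of the problem in (b) is hard under the Unique Games Conjecture (Guruswami et al., 2008). The results of this section are proved in Appendix F.

## 5. Conclusion

When items are drawn independently, any fixed abstention cost below that of a random guess allows the optimal misranking loss to be matched in polynomial time and at the minimax rate. The benchmark is the best ranker that does not abstain; we do not claim to find the best abstaining one. The constants in our algorithms are large, and practical versions remain to be designed. We also leave open the best dependence on $\delta$ for efficient learners, and the exact cost in $[1/4,5/12]$ at which item-dependent thresholds lose the fast rate.

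## Appendix A. Related work

Duchi et al. (2010) and Calauzènes et al. (2012) proved inconsistency results for convex score-based surrogates of the general pairwise loss. Mao et al. (2023) identified the separate obstruction of equicontinuity, which Mohri and Zhong (2026) extended to preference learning. Other models of ranking with abstention were studied by Cheng et al. (2010), who predict partial orders, and by Ferrara et al. (2025), who bound the abstention rate.

The closest statistical result is due to Bousquet and Zhivotovskiy (2021). Building on the midpoint estimators of Mendelson (2019), they abstain where two almost optimal classifiers disagree. We take both this form of predictor and the non-abstaining benchmark from their work. For rankings their bound is $O(n\log(m/n)/(\delta m))$, and their procedure starts by solving an NP-hard empirical minimization. For admissible distributions, Theorem 2 removes that step and the logarithm, with a worse dependence on $\delta$.

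The efficient method of Hazan et al. (2012) has the slow rate, and its predictions need not be transitive. Work on noisy sorting obtains fast rates by assuming a true order that every comparison favors by a margin (Braverman and Mossel, 2008; Mao, Weed and Rigollet, 2018). We make no such assumption.

The closest algorithmic result is the approximation scheme of Kenyon-Mathieu and Schudy (2007), from which we take the combination of single-item moves with additive approximation on blocks. Their error is proportional to $\mathcal R^*$, whereas we need it proportional to a distance. Guarantees of the latter kind are in the spirit of the certified algorithms of Makarychev and Makarychev (2020).

Iterating estimates whose error scales with the distance to a reference ranking is an idea of Ailon et al. (2014). They choose comparisons actively and assume that the estimate can be minimized. Grothendieck's inequality was used algorithmically by Alon and Naor (2006), and for sparse random matrices by Guédon and Vershynin (2016). Lemma 8 uses a Calderón–Zygmund stopping rule on a randomly shifted dyadic grid.

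## Appendix B. General tools

Pairs are unordered and consist of distinct items. Matrices are symmetric with zero diagonal. For a set $E$ of pairs, write $W(E)=\sum_{\{i,j\}\in E}W_{ij}$. The norm $\|\cdot\|_1$ also sums over unordered pairs.

Let $\mathrm{Inv}(\sigma,\pi)$ be the set of pairs on which two rankings differ, and let $\mathrm{Inv}(\pi)=\mathrm{Inv}(\mathrm{id},\pi)$. For non-negative item weights $\nu$, define
$$q^\nu_{ij}=2\nu_i\nu_j,\qquad d_\nu(\sigma,\pi)=q^\nu(\mathrm{Inv}(\sigma,\pi)).$$
Then $d_\nu$ satisfies the triangle inequality, and $d=d_\mu$.

Let $E_{i,t}$ consist of the pairs $\{i,j\}$ with $j\neq i$ between $i$ and $t$ inclusive. These are the inversions created by moving item $i$ to position $t$. In a permutation $\pi$, item $i$ belongs to at least $|\pi(i)-i|$ inversions. This gives the inequality of Diaconis and Graham (1977):
$$\sum_i|\pi(i)-i|\le2|\mathrm{Inv}(\pi)|.\tag{2}$$

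### B.1 Decomposing a permutation

**Lemma 8.** *Let $\pi$ be a permutation of $[N]$ with $I$ inversions, and let $\epsilon\in(0,1)$. There are a family $\mathcal B$ of disjoint intervals, permutations $\pi_B$ moving only elements of $B$, and a set $O\subseteq[N]$, such that $\sum_{B\in\mathcal B}|B|^2\le2\epsilon^{-4}I$ and*
$$\Big\|1_{\mathrm{Inv}(\pi)}-\sum_{B\in\mathcal B}1_{\mathrm{Inv}(\pi_B)}-\sum_{i\in O}1_{E_{i,\pi(i)}}\Big\|_1\le114\,\epsilon I .$$

*Proof.* Let $r_i=|\pi(i)-i|$, and let $S_i$ be the integer interval with endpoints $i$ and $\pi(i)$. Fix $L$ with $2^L\ge N/\epsilon$, and draw $U$ uniformly from $\{0,\dots,2^L-1\}$. The *cells* of level $\ell\in\{0,\dots,L\}$ are the sets $U+2^\ell k+\{0,\dots,2^\ell-1\}$, for $k\in\mathbb Z$. Call a cell $B$ *heavy* if
$$\sum_{i:\,S_i\subseteq B}r_i\ge\epsilon^4|B|^2 .$$
The maximal heavy cells are disjoint. Let $\mathcal B$ consist of their intersections with $[N]$. The bound on $\sum|B|^2$ follows from (2).

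Call $i$ *inner* if $S_i$ lies in a heavy cell, and let $O$ be the set of all other items. Give item $i$ the key $\pi(i)$ if it is inner and the key $i$ otherwise. Let $\pi'$ sort the items by key, with ties broken by index. An item of $B\in\mathcal B$ has its key in $B$, and an item outside all these intervals has itself as its key. Hence $\pi'$ is a product of permutations $\pi_B$ of the intervals in $\mathcal B$.

The vector in the statement has entries
$$e_{ij}=1_{\{i,j\}\in\mathrm{Inv}(\pi)}-1_{\{i,j\}\in\mathrm{Inv}(\pi')}-1_{i\in O,\ j\in S_i}-1_{j\in O,\ i\in S_j},$$
so $|e_{ij}|\le3$. Label each pair so that $r_j\le r_i$. We have $e_{ij}=0$ in the following three cases.

* Both items are inner. Then $\pi$ and $\pi'$ order them in the same way.
* $S_i$ and $S_j$ are disjoint. Then all four indicators vanish.
* $S_j$ lies inside $S_i$ and contains neither endpoint of $S_i$. If $i$ is inner, then so is $j$. If $i\in O$, the four indicators equal $1,0,1,0$.

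Thus $e_{ij}\ne0$ requires that one of the two items is in $O$ and that $S_j$ contains $i$ or $\pi(i)$. This forces $r_j\ge1$, because a fixed point $j\ne i$ cannot equal $\pi(i)$. Fix $i$, and count such items $j$.

First suppose $r_j\le\epsilon r_i$. Then $\epsilon r_i\ge1$, and $j$ is within $\epsilon r_i$ of an endpoint of $S_i$. There are at most $2(2\epsilon r_i+1)\le6\epsilon r_i$ such items.

Now suppose $\epsilon r_i<r_j\le r_i$. Then $S_j$ lies in the interval $T_i$ obtained by extending $S_i$ by $r_i$ on each side. Choose $\ell$ with $r_i/\epsilon\le2^\ell<2r_i/\epsilon$. With probability at least $1-3r_i/2^\ell\ge1-3\epsilon$, the interval $T_i$ lies in a single cell $B$ of level $\ell$.

If this cell is heavy, both items are inner and there is no such $j$. If it is not heavy, there are at most $\epsilon^4|B|^2/(\epsilon r_i)\le4\epsilon r_i$ of them. If $T_i$ is not contained in one cell, there are at most $3r_i$. The expected count is therefore at most $13\epsilon r_i$.

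Summing over $i$ gives $\mathbb E\|e\|_1\le3\cdot19\,\epsilon\sum_ir_i\le114\,\epsilon I$. Some value of $U$ satisfies this bound. ∎

### B.2 Local search

A *pairwise objective* $F$ on rankings is a sum of one term for each pair, depending only on the order of that pair. We call it *$\nu$-bounded* if reversing $\{i,j\}$ changes its term by at most $2q^\nu_{ij}$.

We handle weights by **cloning**. Suppose that $\nu_i=k_i\nu_0$ with positive integers $k_i$, and put $N=\sum_ik_i$ and $q_0=2\nu_0^2$. Replace item $i$ by $k_i$ clones. Divide the term of $\{i,j\}$ equally among its $k_ik_j$ clone pairs, and give two clones of the same item the term zero.

A ranking lifts to the clones by keeping the clones of each item consecutive and in a fixed order. Lifting preserves the objective, and the lifts of $\sigma$ and $\pi$ differ on $d_\nu(\sigma,\pi)/q_0$ pairs.

Conversely, given any order of the clones, choose one clone of each item independently and uniformly. The induced ranking of the items has the same objective in expectation. The method of conditional expectations finds, in polynomial time, a ranking that is at least as good.

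We use the following result on maximum acyclic subgraph.

**Additive approximation (Frieze and Kannan, 1999).** *Consider a pairwise objective on $b$ items with terms in $[-1,1]$. A randomized algorithm finds a ranking within $\theta b^2$ of the optimum, with probability at least $1-\zeta$, in time $2^{\mathrm{poly}(1/\theta)}\mathrm{poly}(b,\log(1/\zeta))$.*

**Lemma 9.** *Given a $\nu$-bounded objective $F$ and $\beta,\zeta\in(0,1)$, one can find, with probability at least $1-\zeta$, a ranking $\sigma$ such that*
$$F(\sigma)\le F(\pi)+\beta\,d_\nu(\sigma,\pi)\qquad\text{for every ranking }\pi.$$
*The running time is $2^{\mathrm{poly}(1/\beta)}$ times a polynomial in $N$, $\log(1/\zeta)$ and the input length.*

*Proof.* Put $\epsilon=\beta/236$. Divide the cloned objective by $2q_0$, so that reversing one clone pair changes it by at most $1$. The *gain* of a rearrangement is the resulting decrease in this objective. Start from any ranking, lift it, and look for either of two improvements:

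1. A move of a single clone with gain at least $\epsilon$.
2. A rearrangement of an interval $B$ with gain at least $\epsilon^5|B|^2/2$. For each interval, test the output of the additive approximation with $\theta=\epsilon^5/2$.

If an improvement is found, apply it, convert back to a ranking of the items without loss, and repeat. The objective has range at most $N^2/2$, so there are at most $N^2\epsilon^{-5}$ improvements. We set the failure probability of each call so that all calls succeed with probability at least $1-\zeta$.

At termination, every move of one clone over a distance $r$ gains at most $\epsilon r$. Every rearrangement of an interval $B$ gains at most $\epsilon^5|B|^2$. Number the clones in their final order, and let the lift of $\pi$ have $I$ inversions. Gain is linear in the indicator of the inversion set, with coefficients in $[-1,1]$. By Lemma 8 and (2), the gain of $\pi$ is at most
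$$\epsilon^5\cdot2\epsilon^{-4}I+2\epsilon I+114\,\epsilon I=118\,\epsilon I .$$
Multiplying by $2q_0$ gives $F(\sigma)-F(\pi)\le236\,\epsilon\,d_\nu(\sigma,\pi)$. ∎

### B.3 Estimating the marginal

**Lemma 10.** *Let $n_i$ be the number of occurrences of $i$ in $m$ independent draws from $\mu$, and let $\hat\mu_i=(n_i+1)/m$. For $\tau\in(0,1)$, put $J=\{i:|\hat\mu_i-\mu_i|>\tau\mu_i\}$. Then*
$$\mathbb E[\mu(J)+\hat\mu(J)]\le\frac{6n}{\tau^2m}.$$

*Proof.* If $\mu_i<1/m$, then $\mu_i+\mathbb E\hat\mu_i\le3/m$. Otherwise $\mathbb E(\hat\mu_i-\mu_i)^2\le\mu_i/m+1/m^2\le2\mu_i/m$, and $i\in J$ implies
$$\mu_i+\hat\mu_i\le2\mu_i+|\hat\mu_i-\mu_i|\le\frac{3(\hat\mu_i-\mu_i)^2}{\tau^2\mu_i}.$$
Take expectations and sum over $i$. ∎

## Appendix C. Matching the optimal ranking (Proof of Theorem 1)

Discard items of mass zero, and let $\beta=\delta/3$. Apply Lemma 9 with $\nu=\mu$ to the objective $\mathcal R$, obtaining $\sigma$. Apply it again to $\mathcal R(\cdot)-\beta d(\sigma,\cdot)$, obtaining $\pi$. Both objectives are $\mu$-bounded, and each call is given failure probability $\zeta/2$.

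Let $\pi^*$ be an optimal ranking and put $d=d(\sigma,\pi)$. The second call and the triangle inequality give
$$\mathcal R(\pi)-\beta d\le\mathcal R^*-\beta d(\sigma,\pi^*)+\beta d(\pi,\pi^*)\le\mathcal R^*+\beta d .$$
The first call gives $\mathcal R(\sigma)\le\mathcal R(\pi)+\beta d\le\mathcal R^*+3\beta d$. By (1),
$$\mathcal R_c(\sigma,\pi)\le\mathcal R^*+\big(\tfrac52\beta-\delta\big)d\le\mathcal R^*.\qquad∎$$

## Appendix D. Fast rates in polynomial time (Proof of Theorem 2)

### D.1 A convex bound on all loss differences

Fix a reference ranking $\sigma$, and number the items in its order. Fix weights $\nu$ as in Appendix B.2. Let $1/\epsilon\ge2$ be an integer, and put $\theta=\epsilon^{15}$.

For an interval $B$ of items, let $q^\nu(B)$ be the total weight of the pairs inside $B$. Define
$$\|W\|_B=\max\sum_{i,j\in B}W_{ij}\langle u_i,v_j\rangle,$$
where the maximum is over unit vectors. This is the value of a semidefinite program. By Grothendieck's inequality, it lies between the same maximum over scalars $u_i,v_j\in\{-1,1\}$ and twice that maximum (see Alon and Naor, 2006). Set
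$$\psi_i(W)=\max_t\big(|W(E_{i,t})|-\theta q^\nu(E_{i,t})\big),\qquad \psi_0(W)=\max_{\mathcal F}\sum_{B\in\mathcal F}\big(\|W\|_B-\theta q^\nu(B)\big),$$
$$\Psi(W)=\psi_0(W)+\sum_{i=1}^n\psi_i(W).$$
Here $\mathcal F$ ranges over families of intervals of size at least two, any two of which share at most one item. The choices $t=i$ and $\mathcal F=\emptyset$ show that all terms are non-negative.

The function $\Psi$ is convex and even. Each pair occurs in two of the terms $\psi_1,\dots,\psi_n$ and in at most one interval of $\mathcal F$. Hence
$$\Psi(W+W')\le\Psi(W)+4\|W'\|_1.\tag{3}$$
Semidefinite programming and dynamic programming over intervals evaluate $\Psi$ to any prescribed accuracy in polynomial time. The ellipsoid method therefore minimizes it over a box, to within $1/m$, in polynomial time.

**Lemma 11.** *If $|W_{ij}|\le q^\nu_{ij}$ for all pairs, then every ranking $\pi$ satisfies*
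$$|W(\mathrm{Inv}(\sigma,\pi))|\le120\,\epsilon\,d_\nu(\sigma,\pi)+\epsilon^{-10}\Psi(W).$$

*Proof.* Clone the items. For clones $u,v$ of items $i,j$, put $g_{uv}=W_{ij}/(k_ik_j)$, so that $|g_{uv}|\le q_0$. Apply Lemma 8 to the lift of $\pi$, and write $D=d_\nu(\sigma,\pi)=q_0I$. The error in that lemma contributes at most $114\,\epsilon D$. We bound the two kinds of pieces in turn.

*Single moves.* Suppose that a clone $u$ of item $i$ moves right to position $t$; moves to the left are symmetric. If it passes only clones of $i$, it contributes zero. Otherwise it passes all clones of the items $i+1,\dots,j-1$ and a fraction $f$ of the clones of some item $j$. Then
$$g(E_{u,t})=\frac{(1-f)\,W(E_{i,j-1})+f\,W(E_{i,j})}{k_i}.$$
The same expression with $q^\nu$ in place of $W$ is at most $q_0|t-u|$. Thus
$$|g(E_{u,t})|\le\theta q_0|t-u|+\psi_i(W)/k_i.$$
By (2), all single moves together contribute at most $2\theta D+\sum_{i\ge1}\psi_i(W)$.

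*Intervals.* An interval $B$ of clones contains a fraction $f_i$ of the clones of each item $i$ that it meets. We have $f_i=1$ except possibly at the two ends. Form a random interval $B'$ of items by keeping each such $i$ independently with probability $f_i$. Then $\mathbb E\,q^\nu(B')\le q_0|B|^2/2$.

Let $S,T\subseteq B$ contain fractions $s_i,t_i\le f_i$ of the clones of $i$. Since $W$ has zero diagonal,
$$\Big|\sum_{u\in S,\,v\in T}g_{uv}\Big|=\Big|\mathbb E\sum_{i,j\in B'}W_{ij}\frac{s_i}{f_i}\frac{t_j}{f_j}\Big|\le\mathbb E\|W\|_{B'}.\tag{4}$$

Let $M=\epsilon^{-5}$. Split $B$ into consecutive groups $S_1,\dots,S_M$ of size at most $\lceil|B|/M\rceil$. Split it likewise into groups $T_1,\dots,T_M$ that are consecutive in the order $\pi_B$. At most $|B|^2/M$ pairs share a group in one of these partitions. The remaining inversions of $\pi_B$ are partitioned by the $M^2$ rectangles $(S_a\cap T_b)\times(S_{>a}\cap T_{<b})$. By (4),
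$$|g(\mathrm{Inv}(\pi_B))|\le M^2\,\mathbb E\|W\|_{B'}+q_0|B|^2/M .$$

The intervals $B'$ arising from disjoint intervals of clones pairwise share at most one item. Those with fewer than two items contribute zero. Summing over $\mathcal B$ therefore gives at most
$$M^2\psi_0(W)+\Big(\frac{M^2\theta}2+\frac1M\Big)q_0\sum_{B\in\mathcal B}|B|^2\le\epsilon^{-10}\psi_0(W)+3\epsilon D .$$
Adding the three contributions proves the lemma. ∎

**Lemma 12.** *Suppose that the entries $W_{ij}$, $i<j$, are independent, and that*
$$\mathbb E\,e^{\lambda mW_{ij}}\le e^{\lambda^2mq^\nu_{ij}}\qquad\text{for all }|\lambda|\le1.$$
*Then $\mathbb E\,\Psi(W)\le116\,n/(\theta m)$.*

*Proof.* Fix $i$, a sign, and a direction in which $t$ moves away from $i$. The process
$$\exp\big(\theta m[\pm W(E_{i,t})-\theta q^\nu(E_{i,t})]\big)$$
is a non-negative supermartingale starting at $1$. By the maximal inequality, the maximum of the bracket exceeds $s$ with probability at most $e^{-\theta ms}$. There are four choices of sign and direction, so $\mathbb E\psi_i(W)\le4/(\theta m)$.

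Now fix an interval $B$, and put $\lambda=\theta/4$. By Grothendieck's inequality, $\|W\|_B$ is at most four times the largest of $4^{|B|}$ sums of the form $\sum_{\{i,j\}\subseteq B}z_{ij}W_{ij}$, with fixed $|z_{ij}|\le1$. Each sum exceeds $\lambda q^\nu(B)+t$ with probability at most $e^{-\lambda mt}$. A union bound gives, for $s\ge0$,
$$\mathbb P\Big[\|W\|_B-\theta q^\nu(B)>\frac{4(3|B|+s)}{\lambda m}\Big]\le e^{-|B|-s}.$$
Consequently
$$X_B=\Big(\|W\|_B-\theta q^\nu(B)-\frac{12|B|}{\lambda m}\Big)_+\quad\text{satisfies}\quad\mathbb EX_B\le\frac{4e^{-|B|}}{\lambda m}.$$
There are at most $n$ intervals of each size, so $\sum_B\mathbb EX_B\le4n/(\lambda m)$. Every family $\mathcal F$ has $\sum_{B\in\mathcal F}(|B|-1)\le n-1$, and hence $\sum_{B\in\mathcal F}|B|\le2n$. Thus $\mathbb E\psi_0(W)\le28n/(\lambda m)=112\,n/(\theta m)$. ∎

### D.2 Estimation around a reference ranking

**Lemma 13.** *Let $\sigma$ be a ranking, $\beta\in(0,1)$ and $m\ge n$. From $m+\mathrm{Poisson}(m)$ fresh examples, one can compute in polynomial time weights $\nu$ with $N=m+n$ clones, and a pairwise objective $\hat F$, with the following properties.*

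*Reversing $\{i,j\}$ changes its term in $\hat F$ by at most $q^\nu_{ij}$. Moreover, there is a random variable $\xi\ge0$ with $\mathbb E\xi=O(\beta^{-25}n/m)$ such that, for all rankings $\pi,\pi'$,*
$$\big|\hat F(\pi)-(\mathcal R(\pi)-\mathcal R(\sigma))\big|\le\beta\,d(\sigma,\pi)+\xi,\tag{5}$$
$$d(\pi,\pi')-\xi\le d_\nu(\pi,\pi')\le9\,d(\pi,\pi')+\xi.\tag{6}$$

*Proof.* Apply Lemma 10, with $\tau=1/2$, to the first items of $m$ examples. Put $\nu=2\hat\mu$. Then $\sum_i\nu_i\le4$, and $\mu_i\le\nu_i\le3\mu_i$ for $i\notin J$. Let $\kappa$ be the total weight, under $q^\mu+q^\nu$, of the pairs that meet $J$. Then $\mathbb E\kappa=O(n/m)$, and (6) holds with $\kappa$ in place of $\xi$. Condition on these $m$ examples.

Let $p^+_{ij}$ be the probability that an example has pair $\{i,j\}$ and that $\sigma$ is wrong on it. Define $p^-_{ij}$ in the same way with $\sigma$ right, and put $A=p^+-p^-$. Then $p^++p^-=q^\mu$ and
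$$\mathcal R(\pi)-\mathcal R(\sigma)=-A(\mathrm{Inv}(\sigma,\pi)).$$
In the remaining examples, the counts $N^\pm_{ij}$ of these events are independent Poisson variables with means $mp^\pm_{ij}$. Set $Y=(N^+-N^-)/m$.

Take $\epsilon=1/\lceil2160/\beta\rceil$. Let $\hat A$ minimize $\Psi(Y-\hat A)$, to within $1/m$, subject to $|\hat A_{ij}|\le q^\nu_{ij}$. Define
$$\hat F(\pi)=-\hat A(\mathrm{Inv}(\sigma,\pi)).$$

For the analysis, let $A^\circ$ and $Y^\circ$ be obtained by setting all entries that meet $J$ to zero. The inequality $e^z-1-z\le z^2$ for $|z|\le1$ gives
$$\log\mathbb E\,e^{\lambda m(Y_{ij}-A_{ij})}\le\lambda^2mq^\mu_{ij}\qquad(|\lambda|\le1).$$
Since $q^\mu\le q^\nu$ on pairs avoiding $J$, Lemma 12 applies to $Y^\circ-A^\circ$. Also $\mathbb E\|Y-Y^\circ\|_1\le\kappa$. By (3),
$$\mathbb E\,\Psi(Y-A^\circ)\le\frac{116\,n}{\theta m}+4\kappa .$$

The matrix $A^\circ$ is feasible in the minimization. Hence $W=(\hat A-A^\circ)/2$ satisfies $|W_{ij}|\le q^\nu_{ij}$. Since $\Psi$ is convex and even,
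$$\Psi(W)\le\tfrac12\Psi(Y-A^\circ)+\tfrac12\Psi(Y-\hat A)\le\Psi(Y-A^\circ)+\frac1m .$$
Lemma 11 and $\|A-A^\circ\|_1\le\kappa$ bound the left side of (5) by
$$240\,\epsilon\big(9d(\sigma,\pi)+\kappa\big)+2\epsilon^{-10}\Psi(W)+\kappa .$$
Thus (5) and (6) hold with $\xi=2\epsilon^{-10}\Psi(W)+2\kappa$. Removing the conditioning gives $\mathbb E\xi=O(\epsilon^{-25}n/m)$. ∎

### D.3 The learner

Assume $m\ge24n$, since otherwise the theorem holds for large $K$. Let $T$ be the largest integer with $12n2^T\le m$. Put
$$\alpha=\delta/10,\qquad\beta=\alpha/20,\qquad m_t=n2^t\ \ (1\le t\le T),\qquad m_{T+1}=m_T .$$

Start from any ranking $\sigma_0$. In round $t=1,\dots,T+1$, apply Lemma 13 to $\sigma_{t-1}$ with sample parameter $m_t$. This gives $\nu$, $\hat F$ and an error $\xi_t$. Obtain $\sigma_t$ by applying Lemma 9, with parameter $\beta/9$, to the objective
$$\hat F\quad\text{if }t\le T,\qquad\qquad\hat F-2\alpha\,d_\nu(\sigma_T,\cdot)\quad\text{if }t=T+1 .$$
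Both objectives are $\nu$-bounded. Return $(\sigma,\pi)=(\sigma_T,\sigma_{T+1})$.

Since $\sum_tm_t\le m/4$, Chebyshev's inequality shows that more than $m$ examples are requested with probability at most $1/m$. In that event the learner returns arbitrary rankings. We also make the total failure probability of the calls to Lemma 9 at most $1/m$. These events add at most $2/m$ to the expected excess. It therefore suffices to analyze the procedure with unlimited examples, on the event that all calls succeed. The running time is as claimed.

Fix an optimal ranking $\pi^*$. For a ranking $\rho$, write $e(\rho)=\mathcal R(\rho)-\mathcal R^*$. Define
$$\Delta=\max_\rho\big(\alpha\,d(\rho,\pi^*)-e(\rho)\big)\ge0,$$
and let $\rho^*$ attain the maximum. The quantity $\Delta$ is large when some almost optimal ranking lies far from $\pi^*$. We show that, up to sampling error, the first $T$ rounds lose at most $\Delta/4$ and the last round gains at least $\Delta/2$.

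**The first $T$ rounds.** Compare $\sigma_t$ with $\pi^*$ in Lemma 9. By (5), (6) and the triangle inequality,
$$\begin{aligned}e(\sigma_t)&\le\beta\big[d(\sigma_{t-1},\sigma_t)+d(\sigma_{t-1},\pi^*)+d(\sigma_t,\pi^*)\big]+3\xi_t\\&\le2\beta\big[d(\sigma_{t-1},\pi^*)+d(\sigma_t,\pi^*)\big]+3\xi_t\\&\le\tfrac1{10}\big[2\Delta+e(\sigma_{t-1})+e(\sigma_t)\big]+3\xi_t .\end{aligned}$$
The last step uses the definition of $\Delta$. Rearranging gives
$$e(\sigma_t)-\frac\Delta4\le\frac19\Big(e(\sigma_{t-1})-\frac\Delta4\Big)+\frac{10}3\xi_t.$$
Since $e(\sigma_0)\le1$, we obtain
$$e(\sigma)\le\frac\Delta4+9^{-T}+\frac{10}3\sum_{t=1}^T9^{t-T}\xi_t.\tag{7}$$

**The last round.** Write $\xi=\xi_{T+1}$ and $d=d(\sigma,\pi)$. Let $\rho$ be any ranking, and put $d'=d(\sigma,\rho)$. Lemma 9 and (6) give
$$\hat F(\pi)-\hat F(\rho)\le2\alpha(9d-d'+2\xi)+\beta(d+d')+\xi .$$
Together with (5), this yields
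$$e(\pi)-e(\rho)\le(18\alpha+2\beta)d-(2\alpha-2\beta)d'+4\xi\le2\delta d-\alpha d'+4\xi .$$
Average this inequality over $\rho=\pi^*$ and $\rho=\rho^*$. Since $d(\sigma,\pi^*)+d(\sigma,\rho^*)\ge d(\rho^*,\pi^*)$, we get
$$e(\pi)-2\delta d\le-\frac\Delta2+4\xi.\tag{8}$$

**Combining the two bounds.** By (1), (7), (8) and $\Delta\ge0$,
$$2\big(\mathcal R_c(\sigma,\pi)-\mathcal R^*\big)\le9^{-T}+\frac{10}3\sum_{t=1}^T9^{t-T}\xi_t+4\xi_{T+1}.$$
The right side is non-negative. Each round uses fresh examples, so Lemma 13 gives $\mathbb E\xi_t=O(\delta^{-25}2^{-t})$. The expectation of the right side is therefore $O(\delta^{-25}2^{-T})$. Finally, $2^{-T}\le24n/m$. ∎

## Appendix E. Abstention on close pairs (Proofs of Theorem 3 and Corollary 4)

**Lemma 14.** *Given rankings $\sigma,\pi$ and weights $\nu$ with $N$ clones, one can find in time $\mathrm{poly}(N)$ an item-dependent threshold predictor with two properties. Whenever it predicts, it agrees with both $\sigma$ and $\pi$. Its set $Z$ of abstained pairs satisfies $q^\nu(Z)\le2d_\nu(\sigma,\pi)$.*

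*Proof.* Lift both rankings. Assign to each clone $u$ the closed interval between its two positions, and let $r_u$ be its length. Each position is an endpoint exactly twice, counted with multiplicity. Thus the interval of $u$ contains exactly $2r_u$ endpoints of other intervals. Two intersecting intervals account for at least two such incidences. By (2), the number of intersecting pairs is at most $\sum_ur_u\le2d_\nu(\sigma,\pi)/q_0$.

Give each item the interval of an independently and uniformly chosen clone. The expected $q^\nu$-weight of intersecting pairs is at most $2d_\nu(\sigma,\pi)$, and conditional expectations find a choice meeting this bound. Let $h(i)$ be the midpoint of the interval of $i$, and let $\gamma(i)$ be half its length. The resulting predictor abstains exactly on intersecting pairs. Two disjoint intervals are ordered as in both $\sigma$ and $\pi$. ∎

*Proof of Theorem 3.* Obtain $(\sigma,\pi)$ at cost $c'=c+1/4<1/2$, and convert it by Lemma 14. Every error of the new predictor is an error of the pair $(\sigma,\pi)$. Its loss at cost $c$ is therefore at most
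$$\mathcal R_{c'}(\sigma,\pi)+c\,q^\mu(Z)-c'd(\sigma,\pi).\tag{9}$$
If the distribution is given, take $\nu=\mu$. Since $2c\le c'$, expression (9) is at most $\mathcal R^*$.

In the learning setting we may assume $m\ge2n$. Use half of the sample to obtain $(\sigma,\pi)$. Use the other half in Lemma 10 with $\tau=(1-4c)/10$, and take $\nu=\hat\mu$. Let $\kappa$ be the weight, under $q^\mu+q^{\hat\mu}$, of the pairs meeting $J$. Then $\mathbb E\kappa=O(n/(\tau^2m))$, and
$$q^\mu(Z)\le\frac{2(1+\tau)^2d(\sigma,\pi)+2\kappa}{(1-\tau)^2}+\kappa\le2(1+5\tau)\,d(\sigma,\pi)+4\kappa .$$
Since $2c(1+5\tau)=2c+c(1-4c)\le c'$, expression (9) is at most $\mathcal R_{c'}(\sigma,\pi)+\kappa$. Theorem 2 completes the proof. ∎

*Proof of Corollary 4.* The cell indices have an admissible distribution. Given $h\in\mathcal H$, rank the cells by the value of $h$ at one representative of each. If $y(h(x')-h(x))>2\omega$, then $x$ and $x'$ lie in different cells and this ranking is correct on the example. Hence, with $\mathcal R^*$ the optimal loss for the cells,
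$$\mathcal R^*+c\,\mathbb P[x,x'\text{ share a cell}]\le\mathbb P[y(h(x')-h(x))\le2\omega].$$
Apply Theorem 2 and take the infimum over $h$. ∎

## Appendix F. Negative results (Proofs of Theorems 5 and 6 and Proposition 7)

*Proof of Theorem 5.* Let $w=1-c$ if $c<1/2$, and $w=\frac12\sqrt{n/m}$ if $c=1/2$. Give each item $i<n$ the mass
$$p=\frac{1-w}{8mw^2}\le\frac1{2n}.$$
Item $n$ receives the remaining mass, which is at least $1/2$.

For $z\in\{-1,1\}^{n-1}$, place item $i$ above or below item $n$ according to $z_i$, and order each side by index. Let every label on a pair of distinct items agree with this ranking with probability $(1+w)/2$. This ranking is optimal. On any pair, a different answer, including an abstention, adds at least $w/2-\delta>0$ to the conditional loss.

Changing $z_i$ affects only examples that contain $i$. The Kullback–Leibler divergence between the two sample laws is thus at most
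$$2mp\cdot w\log\frac{1+w}{1-w}\le\frac{4mpw^2}{1-w}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $z$, the learner therefore departs from the optimal answer on each of $(i,n)$ and $(n,i)$ with probability at least $1/4$. Its average excess loss is at least
$$(n-1)\,p\,(w/2-\delta)/4.$$

If $c<1/2$, then $p\ge c/(8m)$ and $w/2-\delta=c/2$. If $c=1/2$, then $p\ge1/(4n)$ and $\delta=0$. Both bounds now follow from $n-1\ge n/2$. ∎

*Proof of Theorem 6.* In each case we construct admissible distributions $\mathcal D_t$, continuous in $t$ near $0$, and two rankings $\sigma_1,\sigma_2$, with the following properties.

1. Under $\mathcal D_0$, both rankings are optimal, and every other allowed predictor has $\mathcal R_c>\mathcal R^*$.
2. Under $\mathcal D_t$, $\mathcal R(\sigma_1)-\mathcal R(\sigma_2)=bt$ for a constant $b\ne0$.
3. $\mathrm{KL}(\mathcal D_t\,\|\,\mathcal D_{-t})=O(t^2)$.

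These properties suffice. There are finitely many predictors, so for small $t$ every allowed predictor other than the better of $\sigma_1,\sigma_2$ has excess at least $|bt|$. The better ranking has excess zero. Take $t$ to be a small constant times $1/\sqrt m$, so that the sample laws under $\mathcal D_t$ and $\mathcal D_{-t}$ are within total variation $1/2$. Under one of them, the learner misses the better ranking with probability at least $1/4$.

**(a)** Fix an integer $k>1/c$. The items are $v$ and the elements of $L=\{1,\dots,k\}$ and $H=\{k+1,\dots,2k\}$, with the uniform marginal. The labels are deterministic. They order $1,\dots,2k$ naturally, put $v$ below every item of $L$, and put $v$ above every item of $H$.

Measure loss per unordered pair. Let $\sigma_1$ and $\sigma_2$ order the integers naturally and put $v$ first and last, respectively. Both cost $k$.

Consider a common threshold predictor. Let $P\subseteq L$ and $Q\subseteq H$ consist of the items whose pair with $v$ is answered correctly or abstained on, and put $p=|P|$ and $q=|Q|$. If $p=0$ or $q=0$, the cost is at least $k$, with equality only for $\sigma_1$ or $\sigma_2$.

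Suppose that $p,q\ge1$. Let $Z$ be the set of items whose pair with $v$ is abstained on, and put $z=|Z|$. The following four sets of pairs are disjoint.

* The $2k-p-q$ wrongly answered pairs containing $v$.
* The $z$ abstained pairs containing $v$.
* The pairs of $P\times Q$ not contained in $Z$. There are at least $pq-z^2/4$ of them. By transitivity, none is answered correctly.
* The abstained pairs inside $Z$. Two items of $Z$ whose scores lie on the same side of $h(v)$ are within $\gamma$ of each other, so there are at least $z^2/4-z/2$ such pairs.

The cost is therefore at least $2k-p-q+cpq$. This function is affine in each variable and exceeds $k$ at the four corners of $[1,k]^2$. This proves property 1. Multiplying the masses of items $1$ and $2k$ by $1+t$ and $1-t$ gives properties 2 and 3.

**(b)** Here $\delta<1/12$. Take four equally likely items and the cycle $u\to u'\to v\to v'\to u$. On an arc of weight $w$, the head is preferred with probability $(1+w)/2$. The arcs $u\to u'$ and $v\to v'$ are *heavy*, with weight $1$. The other two arcs are *light*, with weight $1/2$. The two diagonal pairs have fair labels.

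Up to scaling and an additive constant, the loss is
$$\sum_{\text{reversed arcs}}w+\frac12\sum_{\text{abstained arcs}}w-\delta\cdot\#\{\text{abstained pairs}\}.$$
The two rankings that reverse a single light arc cost $1/2$. Consider any other item-dependent threshold predictor, and suppose it abstains on $j$ arcs. It then abstains on at most $j+2$ pairs.

First suppose that it reverses an arc. If $j\ge1$, its cost is at least $1/2+j/4-(j+2)\delta>1/2$. If $j=0$, it reverses a heavy arc or at least two arcs, and costs at least $1-2\delta>1/2$.

Now suppose that it reverses no arc. The predictor orders items by disjointness of the intervals $[h(x)-\gamma(x),h(x)+\gamma(x)]$. In such an order, $u<u'$ and $v<v'$ imply $u<v'$ or $v<u'$, and either relation reverses a light arc. Hence it abstains on a heavy arc. Transitivity also forces $j\ge2$.

If it abstains on exactly one heavy and one light arc, the other two arcs form a path. One diagonal is then ordered, and the cost is at least $3/4-3\delta>1/2$. In every remaining case the cost is at least $1-6\delta>1/2$.

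This proves property 1. Changing the weight of one light arc to $1/2+t$ gives properties 2 and 3. ∎

*Proof of Proposition 7.* (a) Encode a tournament by deterministic labels and a uniform marginal. All losses of rankings are multiples of $2/n^2$. If $\delta\le1/n^2$ and $\mathcal R_c(\sigma,\pi)\le\mathcal R^*$, then (1) gives $\min\{\mathcal R(\sigma),\mathcal R(\pi)\}\le\mathcal R^*+1/n^2$. One of the two rankings is therefore optimal, and finding such a ranking is NP-hard (Alon, 2006; Charbit et al., 2007).

(b) Draw a uniformly random arc of a digraph and label it by its direction. Every error of $\sigma$ is an error or an abstention of $(\sigma,\pi)$. Hence $c\,\mathcal R(\sigma)\le\mathcal R_c(\sigma,\pi)\le\mathcal R^*$. ∎
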